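\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\Nor}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\laux}{\lambda_{\mathrm{aux}}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\UQF}{UQF}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pr}{pr}

\title{An elementary proof of the scalability of\\ partially factorized variational inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
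Mean-field approximations can miss almost all of the posterior variance in large crossed mixed
models. Goplerud, Papaspiliopoulos and Zanella proved that partial factorization repairs this. For
random balanced designs with two factors, the fraction of variance retained, and with it the rate
of coordinate ascent, has a lower bound that does not depend on the dimension. Their proof calls on
the bipartite analogue of Friedman's second eigenvalue theorem. We obtain the same bound, with the
same constants, without quoting any result on random graphs. The deep input is replaced by one
first-moment count of closed walks, which has three cases. We also derive their duality between
accuracy and convergence from a single identity for the Kullback--Leibler divergence. A separate
argument strengthens the random design result from probability tending to one to an almost sure
statement.
\end{abstract}

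\section{Introduction}\label{sec:intro}

Mixed models with crossed categorical factors have one parameter for each level of each factor, so
their dimension often grows with the data. Variational inference keeps the cost of fitting them low
by imposing independence between blocks of parameters, at the risk of understating uncertainty.
\citet{GPZ}, henceforth GPZ, proposed a partially factorized family in which the fixed effects may
depend on all the random effects. They measured its accuracy by the uncertainty quantification
fraction, the smallest ratio of approximate to true variance over linear functions of the
parameters.

Their analysis culminates in their Theorem~4. For a random balanced design with $n$ observations
and two factors having $G_1$ and $G_2$ levels, the fraction is asymptotically at least
\begin{equation}\label{eq:target}
1-\bigl\{(G_1/n)^{1/2}+(G_2/n)^{1/2}\bigr\}^{1/2}.
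\end{equation}
By their Theorem~1, the same quantity bounds the rate of coordinate ascent. The proof of
\eqref{eq:target} reduces the problem to the second eigenvalue of a random bipartite biregular
graph and then quotes \citet{BDH}. Nearly all the difficulty lies in the quoted theorem. Its proof
restricts to tangle-free paths, splits a matrix power into a centred part and remainders, estimates
expectations of products of centred entries, and enumerates circuits with any number of cycles.

In this article we show that none of these steps is needed. Our observation is that, because of its
outer square root, \eqref{eq:target} requires only the precision of the elementary method of
\citet{BS}. We apply that method to non-backtracking walks in the design. A closed walk goes once
round a cycle, goes several times round a cycle, or runs into itself at least twice, and a crude
bound suffices in each case. The whole replacement for the theorem of \citet{BDH} consists of
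Lemmas~\ref{lem:blocks}--\ref{lem:trace} and Markov's inequality. It yields a slightly better
constant than \eqref{eq:target}, although not the sharp eigenvalue bound.

We also shorten the deterministic part. One identity gives the optimal approximation, its accuracy
and the convergence rate from any initialization, and the formula for balanced designs then follows
from the variance of a sum. No block matrix is inverted. Theorems~\ref{th:dual}--\ref{th:rg} below
are the four theorems of GPZ, with their numbering, and none of their results is used in the proofs.
Section~\ref{sec:lit} gives the origin of each ingredient and compares other available proofs.

\section{Mixed models and partial factorization}\label{sec:models}

Suppose that observation $i\in\{1,\dots,n\}$ has level $g_k(i)\in\{1,\dots,G_k\}$ of factor
$k\in\{1,\dots,K\}$, and linear predictor $\theta_0+\sum_k\theta_{k,g_k(i)}$. The intercept
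$\theta_0$ has a flat prior and the random effects have independent centred Gaussian priors. The
likelihood is Gaussian, or binomial with P\'olya--Gamma augmentation. As in the theory of GPZ, the
variational law of the variance parameters and augmentation variables is held fixed. The target
$\pi$ for $\theta=(\theta_0,\dots,\theta_K)$ is then Gaussian, and its precision $Q$ is given by
\begin{equation}\label{eq:Q}
x^TQx=\sum_{i=1}^n w_i\Bigl(x_0+\sum_{k=1}^K x_{k,g_k(i)}\Bigr)^2+\sum_{k=1}^K T_k\|x_k\|^2 .
\end{equation}
Here $T_k>0$ is the expected prior precision of factor $k$, and $w_i>0$ is the expected residual
precision or P\'olya--Gamma variable, denoted by $D_{ii}^2$ in GPZ. We use nothing else about the
model. Put
\[
\delta=\sum_{i=1}^n w_i,\qquad a_k=\Bigl(\frac{\delta}{\delta+G_kT_k}\Bigr)^{1/2}.
\]

Split $\{0,\dots,K\}$ into a set $\cC$ and a non-empty set $\cU$. The partially factorized family
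consists of the laws
\begin{equation}\label{eq:family}
q(\theta)=q(\theta_\cC\mid\theta_\cU)\prod_{k\in\cU}q(\theta_k).
\end{equation}
The choice $\cC=\emptyset$ gives the fully factorized, or mean-field, family.

\section{The duality between accuracy and convergence}\label{sec:dual}

\subsection{Uncertainty quantification fraction}

This section does not use the special form \eqref{eq:Q}.

\begin{assumption}\label{ass:gauss}
The target $\pi$ is a non-degenerate Gaussian law, and $q^*$ minimizes $\KL(q\Vert\pi)$ over the
family \eqref{eq:family}.
\end{assumption}

\begin{definition}
The uncertainty quantification fraction and the optimality gap of $q$ are
\[
\UQF(q\Vert\pi)=\inf_{v\neq0}\frac{\var_q(v^T\theta)}{\var_\pi(v^T\theta)},\qquad
\Delta(q)=\KL(q\Vert\pi)-\KL(q^*\Vert\pi).
\]
\end{definition}

We prove the next proposition here because identity \eqref{eq:gap} in its proof also drives
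Theorem~\ref{th:dual}.

\begin{proposition}\label{prop:rayleigh}
Under Assumption~\ref{ass:gauss}, $q^*$ is unique. If $M$ is the precision of $\pi(\theta_\cU)$,
then
\begin{equation}\label{eq:rayleigh}
\UQF(q^*\Vert\pi)=\min_{x\neq0}\frac{x^TMx}{\sum_{k\in\cU}x_k^TM_{kk}x_k}\le 1 .
\end{equation}
\end{proposition}

\begin{proof}
By the chain rule for the divergence, the best conditional in \eqref{eq:family} is
$\pi(\theta_\cC\mid\theta_\cU)$, and with that choice $\KL(q\Vert\pi)$ is the divergence between
the marginals of $\theta_\cU$. The problem is invariant under invertible affine maps of the
individual blocks, so assume that $\pi(\theta_\cU)=\Nor(0,M^{-1})$ with $M_{kk}=I$.

Let $q$ have the best conditional and finite divergence, hence finite second moments. Write $m_k$
for the mean of $q(\theta_k)$ and $h_k=\KL\{q(\theta_k)\Vert\Nor(m_k,I)\}$. The divergence of
$q(\theta_\cU)$ from $\Nor(0,I)$ is $\sum_kh_k+\|m\|^2/2$. Replacing $\Nor(0,I)$ by
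$\pi(\theta_\cU)$ adds a constant and the expectation of $\theta_\cU^T(M-I)\theta_\cU/2$. This
expectation is $m^T(M-I)m/2$, since the blocks are independent and $M-I$ has zero diagonal blocks.
The unique minimizer is therefore $q^*(\theta_\cU)=\Nor(0,I)$, and
\begin{equation}\label{eq:gap}
\Delta(q)=\sum_{k\in\cU}h_k+\tfrac12\,m^TMm .
\end{equation}

Under both $q^*$ and $\pi$, regression on $\theta_\cU$ gives $v^T\theta=u^T\theta_\cU+\xi$, with
the same $u$ and with an independent residual $\xi$ of the same variance $s^2$. The ratio of
variances is $(\|u\|^2+s^2)/(u^TM^{-1}u+s^2)$. Since $M$ has unit diagonal, its least eigenvalue
$\lambda$ is at most $1$, so the ratio is at least $\lambda$. Equality holds when $v_\cC=0$ and
$Mv_\cU=\lambda v_\cU$.
\end{proof}

\subsection{Convergence rate of coordinate ascent}

Random scan coordinate ascent first sets the conditional in \eqref{eq:family} to
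$\pi(\theta_\cC\mid\theta_\cU)$. Each update then draws $k$ uniformly from $\cU$ and minimizes the
divergence over $q(\theta_k)$. Let $q_t$ be the result of $|\cU|t$ updates.

\begin{theorem}\label{th:dual}
Under Assumption~\ref{ass:gauss}, let $\lambda=\UQF(q^*\Vert\pi)$. For every $q_0$ and $t\ge0$,
\[
\mathbb E\,\Delta(q_t)\le(1-\lambda/|\cU|)^{|\cU|t}\,\Delta(q_0).
\]
There is also a $q_0$ with $0<\Delta(q_0)<\infty$ such that, for every $t\ge0$,
\[
\mathbb E\,\Delta(q_t)\ge(1-\lambda/|\cU|)^{2|\cU|t}\,\Delta(q_0).
\]
\end{theorem}

Each bound on accuracy in the next section is thus also a bound on the speed of the algorithm.

\section{Scalability theory for mixed models}\label{sec:scal}

\subsection{Fixed designs}

From now on $\pi$ has precision \eqref{eq:Q}. Write $q^*_{FF}$ for the optimum when
$\cC=\emptyset$, and $q^*_{PF}$ for the optimum when $\cC=\{0\}$. The failure of full factorization
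is detected by one test vector in \eqref{eq:rayleigh}.

\begin{theorem}\label{th:ff}
For every design, $\UQF(q^*_{FF}\Vert\pi)\le1-\max_{1\le k\le K}a_k$.
\end{theorem}

For partial factorization, the minimum in \eqref{eq:rayleigh} can be found exactly when the design
is balanced.

\begin{assumption}[Balanced designs]\label{ass:bal}
There are $K=2$ factors, each with at least two levels, and the observations at any one level of
factor $k$ have total weight $\delta/G_k$.
\end{assumption}

Draw an observation $J$ with $\pr(J=i)=w_i/\delta$. Let $S_{12}$ be the stochastic matrix of the
law of $g_2(J)$ given $g_1(J)$, and let $S_{21}$ be that of $g_1(J)$ given $g_2(J)$. As conditional
expectation operators these are adjoint, so $S_{12}S_{21}$ has its eigenvalues in $[0,1]$. Let
$\laux$ be the second largest, that is, the largest on centred functions.

\begin{theorem}\label{th:pf}
Under Assumption~\ref{ass:bal}, $\UQF(q^*_{PF}\Vert\pi)=1-a_1a_2\laux^{1/2}$.
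\end{theorem}

\subsection{Random designs}

\begin{assumption}[Random designs]\label{ass:rand}
There are $K=2$ factors, the integers $d_k=n/G_k$ are fixed, and the weights $w_i$ are equal. The
observations are the non-zero cells of a matrix drawn uniformly from the binary $G_1\times G_2$
matrices with row sums $d_1$ and column sums $d_2$.
\end{assumption}

\begin{theorem}\label{th:rg}
Under Assumption~\ref{ass:rand}, for every $\epsilon>0$, the inequality
\begin{equation}\label{eq:main}
\UQF(q^*_{PF}\Vert\pi)\ge1-\bigl\{(G_1/n)^{1/2}+(G_2/n)^{1/2}\bigr\}^{1/2}-\epsilon
\end{equation}
holds with probability tending to one as $n\to\infty$.
\end{theorem}

We deduce this from an eigenvalue bound, stated in terms of
\[
b=(d_1-1)(d_2-1),\qquad \Lambda(z)=\frac{z+b/z+d_1+d_2-2}{d_1d_2}.
\]

\begin{proposition}\label{prop:gap}
Under Assumption~\ref{ass:rand}, if $b\ge2$ and $b^{3/4}<\mu\le b$, then
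$\pr\{\laux\ge\Lambda(\mu)\}\to0$.
\end{proposition}

The exponent $3/4$ is halfway between the trivial exponent $1$, for which $\Lambda(b)=1$, and the
sharp exponent $1/2$. Halfway is enough, because the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\Lambda(b^{3/4})\le\{\Lambda(b)\Lambda(b^{1/2})\}^{1/2}
=\frac{(d_1-1)^{1/2}+(d_2-1)^{1/2}}{(d_1d_2)^{1/2}}\le d_1^{-1/2}+d_2^{-1/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:rg}]
Put $\rho=d_1^{-1/2}+d_2^{-1/2}$. If $\rho\ge1$, the right side of \eqref{eq:main} is negative.
Otherwise $(d_1^{1/2}-1)(d_2^{1/2}-1)>1$, so $b>(d_1^{1/2}+1)(d_2^{1/2}+1)>4$. By \eqref{eq:cs} and
continuity, some $\mu\in(b^{3/4},b]$ has $\Lambda(\mu)^{1/2}\le\rho^{1/2}+\epsilon$. Since
$a_1a_2\le1$, Theorem~\ref{th:pf} shows that \eqref{eq:main} can fail only if
$\laux\ge\Lambda(\mu)$. Now apply Proposition~\ref{prop:gap}.
\end{proof}

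GPZ describe \eqref{eq:main} as holding almost surely as $n\to\infty$. They specify no joint law
for designs of different sizes, and the theorem they quote gives probability tending to one, so
Theorem~\ref{th:rg} is the statement that they prove. The literal reading is true as well.

\begin{proposition}\label{prop:as}
If $b>4$, the probability in Proposition~\ref{prop:gap} is $O(n^{-3/2})$. Consequently, for all
$d_1,d_2$ and under any joint law of the designs, almost surely \eqref{eq:main} holds for all large
$n$.
\end{proposition}

This strengthening uses two classical results, stated in Section~\ref{sec:as}. Nothing else depends
on it.

\section{Connections to alternative proofs}\label{sec:lit}

The sharp form of Proposition~\ref{prop:gap}, with $b^{1/2}$ in place of $b^{3/4}$, is the theorem
of \citet{BDH}, who adapt the proof by \citet{Bordenave} of the theorem of \citet{Friedman}. It
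implies more than GPZ state, since they apply a bound for $\laux^{1/2}$ to the smaller number
$\laux$. For $d_1=d_2=10$, the limiting lower bound on the fraction is $0.20$ from
\eqref{eq:target}, $0.31$ from Proposition~\ref{prop:gap} and $0.40$ from the sharp theorem. The
polynomial method of \citet{CGTV}, extended to block models by \citet{Bowen}, gives much shorter
proofs of sharp bounds than the earlier trace arguments. Those two papers treat regular graphs
built from permutations, a different model from Assumption~\ref{ass:rand}, and they need
rationality of expected traces, polynomial inequalities and an extension to smooth test functions.
\citet{Zhu} treats the biregular model by size-biased coupling and a net argument. His result
allows growing degrees, but has an unspecified constant and so does not give \eqref{eq:target} for
all $d_1,d_2$.

The ingredients of our proof are classical. Revealing a walk step by step and discarding it after
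two coincidences is the idea of \citet{BS}, who worked with regular graphs in the permutation
model. That their method improves on passing to non-backtracking walks is noted by
\citet[\S1.2.3]{FK}, and \citet{FP} use the regular analogue of our inequality \eqref{eq:markov}.
These are the closest precedents. Lemma~\ref{lem:blocks} is Jordan's decomposition of two
projections \citep{Halmos}, and amounts to the description by \citet{Hashimoto} of the
non-backtracking spectrum of a biregular graph. Lemma~\ref{lem:switch} is a switching bound in the
manner of \citet{McKay}. Our contribution is to see, through \eqref{eq:cs}, that these tools reach
the full statement of GPZ, and to carry out the count directly for uniform binary designs.

In Theorem~\ref{th:dual}, the calculation for the means is that of GPZ, and its upper bound is
standard for randomized coordinate descent \citep{LL}. GPZ follow only the means, which determine
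the gap once every factor has been updated. The terms $h_k$ in \eqref{eq:gap} account for arbitrary
initial factors. \citet{LZ} and \citet{Power} also allow arbitrary initial factors, and cover
log-concave targets, by means of optimal transport. The proof of Theorem~\ref{th:pf} uses maximal
correlation, whose role for the two-block Gibbs sampler is well known \citep{LWK}. The auxiliary
chain behind $\laux$ comes from \citet{PRZ}.

\section{Limitations and future work}

Like those of GPZ, Theorems~\ref{th:pf} and~\ref{th:rg} concern two balanced factors and a fixed
variational law for the variance parameters. Formula \eqref{eq:rayleigh} needs neither balance nor
$K=2$, but the reduction to planes is special to two projections. It would be useful to know whether
an equally short count gives a dimension-free bound for three or more crossed factors.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
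\begin{center}\Large Supplementary material\end{center}

\section{Proofs of main results}

\subsection{Proof for Section~\ref{sec:dual}}

\begin{proof}[Proof of Theorem~\ref{th:dual}]
Use the coordinates of \eqref{eq:gap}, in which $\lambda\le1$ is the least eigenvalue of $M$. We may
assume that $\Delta(q_0)<\infty$, and setting the conditional can only decrease $\Delta$. By
\eqref{eq:gap}, updating factor $k$ sets $h_k$ to $0$ and replaces $m_k$ by $m_k-(Mm)_k$. This lowers
$\Delta$ by $h_k+\|(Mm)_k\|^2/2$. These decrements sum over $k$ to
\[
\sum_kh_k+\tfrac12\|Mm\|^2\ge\lambda\Delta(q).
\]
So one update multiplies the expected gap by at most $1-\lambda/|\cU|$.

For the lower bound, start from $q_0(\theta_\cU)=\Nor(u,I)$, where $Mu=\lambda u$ and $u\ne0$. One
update multiplies $\mathbb E\,m$ by $I-M/|\cU|$, so $\mathbb E\,m=(1-\lambda/|\cU|)^ju$ after $j$
updates. Apply Jensen's inequality to the convex function $m^TMm/2$.
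\end{proof}

\subsection{Proofs for Section~\ref{sec:scal}: fixed designs}

\begin{proof}[Proof of Theorem~\ref{th:ff}]
Here $M=Q$. Take $x_0=\delta^{-1/2}$, let every entry of $x_k$ be $-(\delta+G_kT_k)^{-1/2}$, and set
the other blocks to zero. The quotient in \eqref{eq:rayleigh} is $(2-2a_k)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pf}]
For $x=(x_1,x_2)$, put $X_k=x_{k,g_k(J)}$ and $s_k^2=\var(X_k)$. Integrating a coordinate out of a
Gaussian law minimizes its precision form over that coordinate, so \eqref{eq:Q} gives
\[
x^TMx=\delta\var(X_1+X_2)+T_1\|x_1\|^2+T_2\|x_2\|^2 .
\]
By balance, $\|x_k\|^2=G_k\mathbb E(X_k^2)$. Hence
$x_k^TM_{kk}x_k=\delta s_k^2+T_k\|x_k\|^2\ge\delta s_k^2/a_k^2$, with equality when $X_k$ is
centred. The largest possible correlation of $X_1$ and $X_2$ is the norm of the conditional
expectation operator $S_{21}$ on centred functions, which is $\laux^{1/2}$. The cross term of
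$x^TMx$ therefore satisfies
\[
2\delta\cov(X_1,X_2)\ge-2\delta\laux^{1/2}s_1s_2
\ge-a_1a_2\laux^{1/2}\sum_{k=1}^2x_k^TM_{kk}x_k .
\]
Both inequalities are equalities for centred $X_1,X_2$ with correlation $-\laux^{1/2}$, scaled so
that $s_k=a_k$. Substitute in \eqref{eq:rayleigh}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:scal}: random designs}

We work under Assumption~\ref{ass:rand} with $b\ge2$. On vectors indexed by the observations, let
$P_k$ be the orthogonal projection that averages within the levels of factor $k$. The product
$P_1P_2$ maps into the range of $P_1$ and acts there as $S_{12}S_{21}$. So $\laux$ is its largest
eigenvalue on $\one^\perp$, where $\one$ is the vector of ones. Define
\[
B=(d_2P_2-I)(d_1P_1-I).
\]
The matrix $d_kP_k-I$ has entry $1$ for two distinct observations that share a level of factor $k$,
and $0$ otherwise. Also $B\one=b\one$, and $B$ preserves $\one^\perp$.

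\begin{lemma}\label{lem:blocks}
Every non-real eigenvalue of $B$ has modulus $b^{1/2}$. If $0<\mu\le b$ and $\laux\ge\Lambda(\mu)$,
then $B$ has a real eigenvalue $z\ge\mu$ on $\one^\perp$.
\end{lemma}

\begin{proof}
If $v$ is an eigenvector of $P_1+P_2$, then $\mathrm{span}(v,P_1v)=\mathrm{span}(v,P_2v)$ is
invariant under both projections, and so is its orthogonal complement. Thus $\one^\perp$ is an
orthogonal sum of minimal invariant subspaces, each a line or a plane.

On a line, either $P_1=P_2=1$ and $B=b$, or $P_1P_2=0$ and $B\in\{1,1-d_1,1-d_2\}$. On a plane,
minimality forces both projections to have rank one, so $P_1P_2$ has eigenvalues $0$ and some
$\lambda$. There $B$ has determinant $b$ and trace $d_1d_2\lambda-d_1-d_2+2$, whence
\begin{equation}\label{eq:char}
\det(zI-B)=d_1d_2\,z\,\{\Lambda(z)-\lambda\}.
\end{equation}
Non-real eigenvalues thus come in conjugate pairs with product $b$. For the second claim, take a
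summand on which $P_1P_2$ has the eigenvalue $\laux>0$. If it is a line, take $z=b$. If it is a
plane, the monic quadratic \eqref{eq:char} is non-positive at $\mu$, and so has a root $z\ge\mu$.
\end{proof}

Give each level of factor $k$ a set of $d_k$ slots, arranged in a circle. A matching pairs the $n$
slots of factor $1$ with the $n$ slots of factor $2$. Its pairs are the edges of a bipartite
multigraph on the levels, and we call it simple if there are no multiple edges. Every design arises
from the same number of simple matchings. We may therefore draw a simple matching uniformly and take
its pairs as the observations.

\begin{lemma}\label{lem:switch}
Given that the matching contains $j$ specified pairs, where $j<n-2d_1d_2$, it contains any other
specified pair with probability at most $1/(n-j-2d_1d_2)$.
\end{lemma}

\begin{proof}
Take a simple matching that contains the $j$ pairs and the further pair $(s,t)$. Choose a pair
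$(s',t')$ of it, not among the $j$, such that no edge joins the levels of $s$ and $t'$, and no edge
joins the levels of $s'$ and $t$. Each of these two conditions excludes at most $d_1d_2$ pairs,
including $(s,t)$. Replacing $(s,t),(s',t')$ by $(s,t'),(s',t)$ gives a simple matching that still
contains the $j$ pairs. The original matching and the choice can be recovered from the new partners
of $s$ and $t$. So the simple matchings containing the $j$ pairs are at least $n-j-2d_1d_2$ times as
numerous as those that also contain $(s,t)$.
\end{proof}

\begin{lemma}\label{lem:trace}
Let $\ell\ge1$ and $n>2\ell+2d_1d_2$. With $p=1/(n-2\ell-2d_1d_2)$ and $d=\max(d_1,d_2)$,
\[
\mathbb E\tr(B^\ell)\le nb^\ell p+2nb^{\ell/2}+2nb^\ell\ell^4d^2p^2 .
\]
\end{lemma}

\begin{proof}
A walk starts at a slot $s$ of factor $1$ and takes $2\ell$ steps. In each step it crosses to the
partner of its current slot, and then turns to another slot of the circle it has reached, moving by
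a prescribed number of places. There are $n$ starting slots and $b^\ell$ sequences of turns, and
$\tr(B^\ell)$ counts the choices for which the walk ends at $s$.

Fix $s$ and the turns, and reveal pairs only as they are crossed. By Lemma~\ref{lem:switch}, given
the past, a step that reveals a new pair crosses to any specified slot with probability at most $p$.
If the walk ends at $s$, the graph it traces is connected. All its degrees are at least two, because
every turn changes the slot. This leaves three cases, which give the three terms of the bound.

(i) \emph{The graph is a cycle, traversed once.} The last step reveals a new pair and crosses to the
one slot that the last turn takes to $s$. This has probability at most $p$.

(ii) \emph{The graph is a cycle, traversed several times.} The turns then have period $2j$ for some
$j\le\ell/2$. There are at most $\sum_{j\le\ell/2}b^j\le2b^{\ell/2}$ such sequences, and for these
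we bound the probability by $1$.

(iii) \emph{The graph has more edges than vertices.} Call a step a collision if it reveals a new
pair leading to a level already visited. Every other new pair adds one edge and one vertex, so there
are at least two collisions. Before any step, at most $\ell$ levels of each factor have been
visited, so the step is a collision with conditional probability at most $\ell dp$. Two collisions
have probability at most $\binom{2\ell}{2}(\ell dp)^2\le2\ell^4d^2p^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Take $\ell=4\lceil\log_bn\rceil$, so that $n\le b^{\ell/4}\le bn$. As $\ell$ is even, the real
eigenvalues of $B$ contribute non-negatively to $\tr(B^\ell)$. Lemma~\ref{lem:blocks} therefore
gives
\begin{equation}\label{eq:markov}
\mu^\ell\,1\{\laux\ge\Lambda(\mu)\}\le\tr(B^\ell)-b^\ell+nb^{\ell/2}.
\end{equation}
Since $np=1+O(\ell/n)$, Lemma~\ref{lem:trace} bounds the expectation of the right side by
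\[
O(\ell^4b^\ell/n+nb^{\ell/2})=O(\ell^4b^{3\ell/4}).
\]
Hence $\pr\{\laux\ge\Lambda(\mu)\}=O\{\ell^4(b^{3/4}/\mu)^\ell\}\to0$.
\end{proof}

This completes the proofs of Theorems~\ref{th:dual}--\ref{th:rg}.

\section{Additional result: summable failure probabilities}\label{sec:as}

Regard a matching as a bijection $\tau$ from the slots of factor $1$ to those of factor $2$. Let
$\pr_0$ be the uniform law on all matchings, simple or not. We use two facts. First,
$\pr_0(\text{simple})\to e^{-b/2}$ \citep{BBK}. Second, for a non-empty set $\cA$ of matchings and
$t\geq 0$, Theorem~5.1 of \citet{Talagrand} gives
\begin{equation}\label{eq:tal}
\pr_0(\cA)\,\pr_0\{D(\tau,\cA)\ge t\}\le e^{-t^2/16},\qquad
D(\tau,\cA)=\sup_{\alpha\ge0,\ \|\alpha\|=1}\ \min_{\tau'\in\cA}\
\sum_{i:\,\tau(i)\ne\tau'(i)}\alpha_i .
\end{equation}
Taking the weights $\alpha_i$ from an eigenvector follows \citet{AKV}. Step~1 below follows
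\citet[Lemma~2.1]{LS}, and the principle behind Step~2, that scarcity of short cycles spreads
eigenvectors out, appears in \citet{BL}.

\begin{proof}[Proof of Proposition~\ref{prop:as}]
Index the observations by the slots of factor $1$, so that $P_1$ does not depend on $\tau$. The
letters $c,C,\eta$ denote positive constants that do not depend on $n$.

\emph{Step 1: neighbourhoods have few cycles.} Let $r=\lfloor(\log_bn)/12\rfloor$. Let $H_s$ be the
graph traced by all walks of $2r$ steps from the slot $s$. It has at most $L=d_2b^r$ edges. Reveal
them by running the walks one after another. By Lemma~\ref{lem:switch}, each new pair is a collision
with conditional probability $O(L/n)$, so three collisions have probability
$O(L^6/n^3)=O(n^{-5/2})$. Call a simple matching sparse if, in every $H_s$, the edges outnumber the
vertices by at most one. By a union bound, the matching is sparse with probability $1-O(n^{-3/2})$.

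\emph{Step 2: large eigenvalues have flat eigenvectors.} We claim that for a sparse matching the
entries of $B^r$ are at most $C2^r$. Each entry in row $s$ is at most the number of
non-backtracking paths of length $2r$ between two given vertices of $H_s$. In a tree there is at
most one. Otherwise, delete leaves repeatedly to obtain the core of $H_s$. At most one of the paths
avoids the core. Any other meets it in a single segment, and its parts before and after that segment
are determined by its endpoints.

Degrees in the core are at least two and satisfy $\sum(\deg-2)\le2$, so $\prod(\deg-1)\le4$. Any
four consecutive vertices of a non-backtracking path are distinct, as the graph is simple and
bipartite. A uniformly random non-backtracking continuation in the core therefore follows any four
specified admissible steps with probability at least $1/4$. Hence there are at most $C4^{2r/4}$
segments, which proves the claim.

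The rows of $B^r$ sum to $b^r$, so their squared norms are at most $C(2b)^r$. Let $\tau$ be sparse
with $\laux\ge\Lambda(\mu)$. Lemma~\ref{lem:blocks} gives a real unit vector $v\perp\one$ with
$Bv=zv$ and $\mu\le z\le\|B\|\le b$. Applying the Cauchy--Schwarz inequality to $B^rv=z^rv$, and
using $b>4$, we obtain
\[
\max_iv_i^2\le C(2b/z^2)^r\le C(2b^{-1/2})^r\le Cn^{-\eta}.
\]

\emph{Step 3: concentration.} Fix $\mu'\in(b^{3/4},\mu)$, and let $\cA$ be the set of simple
matchings with $\laux<\Lambda(\mu')$. By Proposition~\ref{prop:gap}, $\pr_0(\cA)\ge c$ for large
$n$. Take $\tau'\in\cA$, with matrices $P_2'$ and $B'$, and decompose $\one^\perp$ for $\tau'$ as in
the proof of Lemma~\ref{lem:blocks}. The function $\Lambda$ is strictly increasing on
$[b^{1/2},b]$, so $\Lambda(\mu')<\Lambda(\mu)\le1$. On each line, therefore, $z-B'\ge\mu-1$. On each
plane, $zI-B'$ has norm at most $2b$ and, by \eqref{eq:char}, determinant at least
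$d_1d_2\mu\{\Lambda(\mu)-\Lambda(\mu')\}$. Its least singular value on $\one^\perp$ is thus at least
$c$. With $u=(d_1P_1-I)v$, this gives
\[
c\le\|(B-B')v\|=d_2\|(P_2-P_2')u\| .
\]

Let $\alpha_i$ be the sum of $u_j^2$ over the observations $j$ at the same level of factor $2$ as
$i$ under $\tau$. The matrix $P_2-P_2'$ has norm at most one, and it annihilates vectors supported
on those levels of factor $2$ where $\tau$ and $\tau'$ agree. Hence
$\sum_{i:\,\tau(i)\ne\tau'(i)}\alpha_i\ge c$ for every $\tau'\in\cA$. On the other hand,
$\|\alpha\|^2\le(\max_i\alpha_i)\sum_i\alpha_i\le Cn^{-\eta}$ by Step~2. So
$D(\tau,\cA)\ge cn^{\eta/2}$.

By \eqref{eq:tal}, the sparse matchings with $\laux\ge\Lambda(\mu)$ have $\pr_0$-probability at most
$C\exp(-cn^\eta)$, and conditioning on simplicity changes only $C$. Together with Step~1, this gives
the bound $O(n^{-3/2})$. The last assertion follows from the Borel--Cantelli lemma and the proof of
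Theorem~\ref{th:rg}, where we saw that \eqref{eq:main} is trivial unless $b>4$.
\end{proof}

\end{document}
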